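# Identifying Non-Cooperative Dialogue: Optimal Bounds and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that converses to solve a task can use its performance on that task to recognize a non-cooperative partner. Sicilia et al. (2022) formalize this by bounding cooperation-identification error through object-identification errors. We improve the dimension, the leading term and the rate of their bound. We replace their VC-dimension by the graph dimension of the object hypotheses, which can be arbitrarily smaller. We give their leading term weight only $1/3$ and put the remaining weight on a quantity that is never larger. Our remainder is first-order and has no logarithmic factor in the sample size or the number of labels. Lower bounds show that both the rate and the weight $1/3$ are optimal, and that no learner which ignores the object labels can attain our guarantee.

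## 1 Introduction

A dialogue agent that fails at its task may be reasoning poorly, or it may be talking to someone who wants it to fail. Sicilia et al. (2022) study the second possibility in a visual-dialogue game. After one conversation, a question-player must name a hidden object and decide whether the answer-player was cooperative.

Their main theorem links the two tasks. Any two object hypotheses define a detector, which reports non-cooperation when they disagree, and the object-identification errors of the pair control the error of this detector. The statistical price is the VC-dimension $d$ of the class of all such detectors. Their learner, however, never looks at the object labels on which the bound depends. This raises a question:

> *How much data does a question-player need to identify non-cooperation when it also learns from the object labels, and what error can it then guarantee?*

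We show that the amount of data is determined by the graph dimension $g$ of the object hypotheses. We always have $g\le d$, and $d$ can be arbitrarily large when $g=1$. At this lower price, the question-player can also close two thirds of the gap between the earlier leading term and the actual error of the pair's detector. Closing any larger fraction requires on the order of $d$ examples.

The main ingredient is a way to learn, for each dialogue, a random list of at most seven candidate objects. We evaluate a pair's detector only when its first hypothesis names a listed object, and otherwise toss a biased coin. The resulting detectors form a class of VC-dimension $O(g)$. The lists need not contain all correct guesses of a hypothesis. It suffices that the omissions are paid for by games in which the hypothesis guesses incorrectly.

## 2 Related Works

**Detecting Non-Cooperative Dialogue.** We use the model of Sicilia et al. (2022) and improve their Thm. 4.1, which builds on the symmetric difference class of Ben-David et al. (2010). For detection, object labels are available only in training, so they are privileged information in the sense of Vapnik and Vashist (2009).

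**Optimal Rates for Binary Labels.** Mathiasen et al. (2026) give a binary learner with the optimal first-order rate, matching the lower bounds of Devroye and Lugosi (1995). Applied to the detectors above, it gives the best possible dependence on $d$ among learners that ignore object labels. We use two of their theorems as subroutines.

**Multiclass Learning.** The graph dimension is due to Natarajan (1989). It can overestimate the difficulty of multiclass learning (Daniely et al., 2015), whose realizable rate is governed by the DS dimension (Daniely and Shalev-Shwartz, 2014; Pabbaraju, 2026). For our problem it is the exact parameter.

The closest technique to ours is that of Cohen et al. (2025), who build a finite cover and use multiplicative weights to learn a menu of labels. Li et al. (2026) derive first-order rates from this scheme, up to logarithmic factors. We borrow the cover and the use of multiplicative weights. Their menus grow with the sample and contain nearly all correct guesses. Ours have constant size and satisfy a signed guarantee (Lemma 3.2).

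**Related Learning Theoretic Work.** Our preliminary guesser uses Hamming neighborhoods of a class, following Long (1999). Training on the mistakes of an earlier learner to reduce logarithmic factors follows Simon (2015). Experts that act on only some rounds come from Freund et al. (1997). Our high-probability argument adapts those of Aden-Ali et al. (2023) and Mathiasen et al. (2026), with an extra step because our leading term is empirical.

## 3 A Theoretical Model

We state the improved bound in Thm. 3.1 and study its optimality in Section 3.3. Proofs are collected in Section 3.4.

### 3.1 Setup

**Key Terms.** A game is a triple $(X,Y,Z)$. Here $X\in\mathcal X$ records the image and dialogue, and $Y$ is the goal-object, from a finite set $\mathcal Y$. We write $Z=1$ for non-cooperation and $Z=0$ for cooperation. We take $\mathcal X$ countable only to avoid questions of measurability.

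A communication policy $\pi_\theta$ induces a distribution $\mathbb P_\theta$ over games, on which we place no restriction. A *learner* maps an i.i.d. sample $S=(X_i,Y_i,Z_i)_{i=1}^m$ to a detector $\hat c:\mathcal X\to\{0,1\}$. It is *blind* if it does not use the $Y_i$.

Fix a class $\mathcal O$ of object hypotheses $o:\mathcal X\to\mathcal Y$. Put
$$c_{o,o'}(x)=\mathbf 1[o(x)\ne o'(x)],\qquad \mathcal O\Delta\mathcal O=\{c_{o,o'}:o,o'\in\mathcal O\},$$
and let $d$ be the VC-dimension of $\mathcal O\Delta\mathcal O$.

The *agreement pattern* of $o$ on pairs $(x_j,y_j)_{j\le t}$ is the vector $(\mathbf 1[o(x_j)=y_j])_{j\le t}$. The *graph dimension* $g$ is the largest $t$ for which some $t$ pairs admit all $2^t$ patterns. We assume $1\le g<\infty$. If $o_0$ agrees with all of these pairs, then the detectors $c_{o_0,o'}$ shatter the $x_j$. Hence $g\le d$.

**Error.** Let $\mathbf{cer}_\theta(c)=\Pr(c(X)\ne Z)$, and let $\widehat{\mathbf{cer}}_S(c)$ be its sample version. Let $\widehat{\mathbf{oer}}_S(o)$ be the fraction of games with $o(X_i)\neq Y_i$, and let $\widehat{\mathbf p}_S$ be the fraction with $Z_i=1$. The cooperation gap is
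$$\Delta_S(o')=\tfrac1m\sum\nolimits_i(2Z_i-1)\,\mathbf 1[o'(X_i)\ne Y_i].$$
The leading term of Sicilia et al. is
$$B_S(o,o')=\widehat{\mathbf p}_S+\widehat{\mathbf{oer}}_S(o)-\Delta_S(o').$$
It satisfies $\widehat{\mathbf{cer}}_S(c_{o,o'})\le B_S(o,o')$, as we recall in Section 3.4. For a *weight* $\kappa\in[0,1]$, define
$$L^\kappa_S(o,o')=(1-\kappa)\,\widehat{\mathbf{cer}}_S(c_{o,o'})+\kappa\,B_S(o,o'),\qquad L^\kappa_\theta=\inf_{o,o'}\mathbf E\,L^\kappa_S(o,o').$$
Both are non-decreasing in $\kappa$, so a smaller weight gives a stronger guarantee.

### 3.2 Bounding Cooperation Identification Error

Sicilia et al. minimize $\widehat{\mathbf{cer}}_S$ over a class containing $\mathcal O\Delta\mathcal O$. For the smallest such class, they prove that with probability at least $1-\delta$, for all $o,o'$,
$$\mathbf{cer}_\theta(\hat c)\le B_S(o,o')+\frac{4+\sqrt{d\log(2em/d)}}{\delta\sqrt{2m}}.\tag{1}$$
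Our main result improves both terms.

**Theorem 3.1.** *There is an absolute constant $K$ and, for each $\mathcal O$, a deterministic learner with the following property. Take any $\mathbb P_\theta$, $m\geq1$ and $\delta\in(0,1)$, and put $\varepsilon=(g+\ln(1/\delta))/m$. With probability at least $1-\delta$, for all $o,o'\in\mathcal O$,*
$$\mathbf{cer}_\theta(\hat c)\le L+K\big(\sqrt{L\varepsilon}+\varepsilon\big),\tag{2}$$
*where*
$$L=L_S^{1/3}(o,o')=\tfrac23\,\widehat{\mathbf{cer}}_S(c_{o,o'})+\tfrac13\big(\widehat{\mathbf p}_S+\widehat{\mathbf{oer}}_S(o)-\Delta_S(o')\big).$$
*On the same event, (2) also holds with $L=L^{1/3}_\theta$.*

**Remarks.** The right side of (2) increases with $L$. So (2) also holds with $L=B_S(o,o')$, which is the direct sharpening of (1). The learner needs neither $\delta$ nor $L$. It may output a detector outside $\mathcal O\Delta\mathcal O$, and we make no claim of computational efficiency. The constant $K$ is large.

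**Interpretation.** The term $B_S$ charges for every wrong guess of $o$, even when the pair's detector is right. Thm. 3.1 removes two thirds of these extra charges. For example, if $\widehat{\mathbf{cer}}_S(c_{o,o'})=0.1$ and $B_S(o,o')=0.6$, then (1) is worse than random guessing, while our leading term is below $0.27$. A policy that lowers the leading term also lowers our remainder, down to order $g/m$.

**Comparison to Known Bounds.** Two recent results can be applied to this problem. The learner of Mathiasen et al. can be run on $\mathcal O\Delta\mathcal O$. The learner of Li et al. can be run on the joint hypotheses $x\mapsto(o(x),c_{o,o'}(x))$. These have graph dimension $O(g)$, and each has error at most $\mathbf E B_S(o,o')$. For fixed $\delta$, with $L$ denoting each row's leading term, the guarantees compare as follows.

| Result | Weight $\kappa$ | Order of remainder |
|---|---|---|
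| Sicilia et al. (2022), as stated | $1$ | $\sqrt{d\log(m/d)/m}$ |
| Via Mathiasen et al. (2026) | $0$ | $\sqrt{Ld/m}+d/m$ |
| Via Li et al. (2026) | $1$ | $(\sqrt{Lg/m}+g/m)\,\mathrm{polylog}(m)$ |
| Thm. 3.1 | $1/3$ | $\sqrt{Lg/m}+g/m$ |

The proof of (1) also passes through weight $0$. We show next that every weight below $1/3$ must pay for $d$.

### 3.3 Analyzing Optimality

We first check that the two dimensions can be far apart. The example is a variant of a construction of Daniely et al. (2015).

**Proposition 3.1.** *For all integers $g,t\ge1$, there is a class with $2^{t+1}$ object labels, graph dimension $g$, and $d=gt$.*

**Remarks.** This is the largest possible order of the gap. On $d$ points, a hypothesis is determined by its agreement pattern on $d|\mathcal Y|$ pairs, so Sauer's lemma gives $d=O(g\log|\mathcal Y|)$.

The next two results hold for every class $\mathcal O$ and allow randomized learners.

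**Proposition 3.2.** *Fix a learner and let $v=g$. If the learner is blind, $v$ may instead be any integer at most $d$. Suppose $v\ge2$, $\delta\in(0,1/16]$, $\tau\in[0,1/4]$, and $\eta=(v+\ln(1/\delta))/m\le1$. Then there is a distribution with $L_\theta^\kappa=\tau$ for all $\kappa\in[0,1]$ such that, with probability greater than $\delta$,*
$$\mathbf{cer}_\theta(\hat c)\ge\tau+\tfrac1{512}\big(\sqrt{\tau\eta}+\eta\big).$$

**Interpretation.** In this range of parameters, the population form of Thm. 3.1 has the minimax remainder for each individual class, at every weight from $1/3$ to $1$. A blind learner, such as the one in (1), must pay for $d$ even at weight $1$. So the change of learner is necessary.

**Proposition 3.3.** *For every learner, weight $\kappa$, and integer $1\le v\le d$, there is a distribution with*
$$\mathbf E\,\mathbf{cer}_\theta(\hat c)\ge L^\kappa_\theta+\tfrac12\big(1-3\kappa-m/v\big).$$
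*The same holds with $\mathbf E\min_{o,o'}L_S^\kappa(o,o')$ in place of $L_\theta^\kappa$.*

**Interpretation.** Let $\kappa<1/3$. The worst-case expected excess stays at least $(1-3\kappa)/4$ as long as $m\le(1-3\kappa)d/2$. By Prop. 3.1, $d$ is unbounded for fixed $g$. A remainder that depends only on $g,m,\delta$ and vanishes as $m$ grows therefore exists **if and only if $\kappa\ge1/3$**.

### 3.4 Proofs

Throughout, $K$ is an absolute constant that may change from line to line.

For a pair $o,o'$ and a game $(x,y,z)$, define
$$e=\mathbf 1[c_{o,o'}(x)\ne z],\qquad b=\mathbf 1[o(x)\ne y]+\begin{cases}\mathbf 1[o'(x)\ne y],&z=0,\\ \mathbf 1[o'(x)=y],&z=1.\end{cases}$$
Their sample averages are $\widehat{\mathbf{cer}}_S(c_{o,o'})$ and $B_S(o,o')$. For either value of $z$, $e=1$ forces $b\ge1$, so $e\le b$. If $o(x)=y$, then $e=b$. We work with the loss
$$\ell=e+(1-e)\,\tfrac{2-z}{3}\,\mathbf 1[o(x)\ne y]\in[0,1].$$
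Suppose $e=0$ and $o(x)\ne y$. Then $b\ge1$. If also $z=0$, then $o'(x)=o(x)$ and $b=2$. Therefore
$$\tfrac13\,\mathbf 1[o(x)\ne y]\le\ell\le\tfrac23e+\tfrac13b.\tag{3}$$

A *leave-one-out rule* acts on examples indexed by a finite set $J\subset\mathbb N$. Its output at $i\in J$ may use all inputs and all labels except the labels at $i$. For $i\notin A$, its *output at $i$ trained on $A$* is its output at $i$ when run on $A\cup\{i\}$.

If $A$ is a uniformly random subset of $J$, then for any function $F$,
$$\mathbf E\sum_{i\in J\setminus A}F(A,i)=\mathbf E\sum_{i\in A}F(A\setminus\{i\},i).\tag{4}$$
This follows from the bijection $(A,i)\mapsto(A\cup\{i\},i)$.

We use the following known facts.

**(F1) Sauer's lemma.** On any $N$ pairs, $\mathcal O$ has at most $\Phi_g(N)=\sum_{j\le g}\binom Nj$ agreement patterns. For all integers $r,N\ge0$, we have $\ln\Phi_r(N)\le r+\sqrt{rN}$. For $N\ge r\ge1$ this follows from $\ln\Phi_r(N)\le r+r\ln(N/r)$, and the other cases are immediate.

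**(F2) Pabbaraju (2026, Thm. 1), with the standard one-inclusion orientation.** If a nonempty $F\subseteq\mathcal Y^J$ has graph dimension $v$, some leave-one-out rule makes at most $v$ mistakes on every vector in $F$.

That result is stated for the DS dimension, which is defined through sets in which every vector can be changed in any single coordinate without leaving the set. Such a set realizes all agreement patterns with any of its members, so the DS dimension is at most $v$.

**(F3) Mathiasen et al. (2026, Thm. 2).** If a nonempty $H\subseteq\{0,1\}^J$ has VC-dimension at most $v$, with $v\geq1$, some leave-one-out rule makes at most $s+120\sqrt{vs}+7202v$ mistakes on every vector at Hamming distance $s$ from $H$, simultaneously for all $s$.

**(F4) Mathiasen et al. (2026, Thm. 1).** For a binary class of VC-dimension at most $v$, with $v\geq1$ and least error $R$, a deterministic learner has error at most $R+K(\sqrt{R\gamma}+\gamma)$ with probability at least $1-\delta$. Here $\gamma=(v+\ln(1/\delta))/n$ for $n$ examples, and the learner uses neither $R$ nor $\delta$.

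**(F5) Multiplicative martingale bounds.** Let $U_t\in[0,1]$ be a finite adapted sequence with conditional means $\mu_t$, and fix $\beta\in(0,1]$. Each of the following holds with probability at least $1-\delta$:
$$\sum U_t\le(1+\beta)\sum\mu_t+\frac{2\ln(1/\delta)}\beta,\qquad\sum\mu_t\le(1+\beta)\sum U_t+\frac{2\ln(1/\delta)}\beta.$$
Both follow from Markov's inequality and $\mathbf E[\exp(sU_t)\mid\text{past}]\le\exp((\exp(s)-1)\mu_t)$ at $s=\pm\beta$.

#### Theorem 3.1.

*Claim. One deterministic learner satisfies (2), with probability at least $1-\delta$, for all $L=L_S^{1/3}(o,o')$ and for $L=L_\theta^{1/3}$.*

We first give three lemmas. The first provides a rough guess of the object.

**Lemma 3.1.** *Some leave-one-out rule outputs sets $f_i\subseteq\mathcal Y$ with $|f_i|\le2$ such that, on all data,*
$$\#\{i:y_i\notin f_i\}\le7(g+r),\qquad\text{where } r=\min_{o\in\mathcal O}\#\{i:o(x_i)\ne y_i\}.$$

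*Proof.* Let $F_s\subseteq\mathcal Y^J$ consist of the vectors within Hamming distance $s$ of $(o(x_j))_{j\in J}$ for some $o$. Let $t$ be its graph dimension. Each agreement pattern of $F_s$ differs in at most $s$ places from a pattern of $\mathcal O$, so $2^t\le\Phi_g(t)\Phi_s(t)$. By (F1),
$$t\ln2\le(g+s)+\sqrt{2(g+s)t}.$$
Since $1/7+\sqrt{2/7}<\ln2$, we get $t\le7(g+s)$.

At index $i$, compute the least number $r_i$ of mistakes of a hypothesis on $J\setminus\{i\}$. Output the two predictions that (F2) gives for $F_{r_i}$ and $F_{r_i+1}$, predicting arbitrarily if the visible labels fit no vector of the class. Since $r\in\{r_i,r_i+1\}$, the set $f_i$ contains the prediction for $F_r$. The label vector lies in $F_r$, so (F2) gives the bound. ∎

A *shortlist* is a vector $w\in[0,1]^{\mathcal Y}$ with $\sum_uw(u)\le5$. For a guess $u$ and a true label $y$, define
$$\psi(w;u,y)=\begin{cases}1-w(u),&u=y,\\-\tfrac12w(u)(1-w(u)),&u\ne y.\end{cases}$$
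This function is convex in $w$.

**Lemma 3.2.** *Suppose each input $x_j$ comes with a visible set $f_j\subseteq\mathcal Y$. Some leave-one-out rule outputs shortlists $w_i$ such that, on all data and for all $o\in\mathcal O$,*
$$\sum_{i\in J:\ o(x_i)\notin f_i}\psi(w_i;o(x_i),y_i)\le9\big(g+\sqrt{g|J|}\big).$$

*Proof.* Put $\Phi=\Phi_g(|J|)$ and fix $A\subseteq J$.

*Experts.* For each agreement pattern of $\mathcal O$ on $(x_j,y_j)_{j\in A}$, choose a representative $h\in\mathcal O$, using only these examples. An *expert* is a pair $(h,T)$, where $h$ is a representative and
$$T=\{j\in J:\ o(x_j)=h(x_j)\notin f_j\}\tag{5}$$
for some $o\in\mathcal O$. Given $h$, the set $T$ is determined by the pattern of $o$ on the pairs $(x_j,h(x_j))$. So there are at most $\Phi^2$ experts. Give each weight $1$.

*Updates.* Visit the indices $i\in J\setminus A$ in increasing order. Let $\omega(u)$ be the current total weight of the experts with $i\in T$ and $h(x_i)=u$. Define $w=w_i^A$ as follows.

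- If at most five labels have $\omega(u)>0$, put $w(u)=\mathbf 1[\omega(u)>0]$.
- Otherwise put $w(u)=(1-\lambda/\omega(u))_+$, with $w(u)=0$ when $\omega(u)=0$. Choose $\lambda>0$ so that $\sum_uw(u)=5$, which is possible by continuity.

Then read $y_i$ and multiply the weight of each expert with $i\in T$ by $2^{\psi(w;h(x_i),y_i)}$.

For $s\in[0,1]$ we have $2^s\le1+s$ and $2^{-s}\le1-s/2$. So the total weight increases by at most
$$\omega(y_i)(1-w(y_i))-\tfrac14\sum_{u\ne y_i}\omega(u)w(u)(1-w(u)).\tag{6}$$
In the first case, (6) is zero. In the second, $\omega(u)(1-w(u))\le\lambda$, with equality when $w(u)>0$. Then (6) is at most $\lambda-\frac\lambda4(5-w(y_i))\le0$. The total weight thus never exceeds $\Phi^2$, and every expert satisfies
$$\sum_{i\in T\setminus A}\psi(w_i^A;h(x_i),y_i)\le2\log_2\Phi.\tag{7}$$

*Comparison with $o$.* Fix $o$. Let $h$ represent its pattern on $A$, and define $T$ by (5). Put
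$$M=\{j\in J:o(x_j)=y_j\ne h(x_j)\}.$$
The choice of $h$ gives $M\cap A=\emptyset$. Consider $i\notin A\cup T$ with $o(x_i)\notin f_i$. Then $o(x_i)\ne h(x_i)$, so $\psi(w_i^A;o(x_i),y_i)\le\mathbf 1[i\in M]$. With (7), this gives
$$\sum_{i\notin A:\ o(x_i)\notin f_i}\psi(w_i^A;o(x_i),y_i)\le2\log_2\Phi+|M|.\tag{8}$$

Now let $A$ be uniformly random. The set $M$ is determined by the pattern of $h$ on $(x_j,y_j)_{j\in J}$, so it belongs to a fixed family of at most $\Phi$ sets. A fixed set $M'$ avoids $A$ with probability $2^{-|M'|}$. Summing over the family gives $\mathbf E\,2^{|M|}\le\Phi$, and hence $\mathbf E|M|\le\log_2\Phi$.

Define $w_i=\mathbf E[w_i^A\mid i\notin A]$. This is a shortlist that does not depend on $y_i$. By convexity and $\Pr(i\notin A)=1/2$, the sum in the lemma is at most twice the expectation of the left side of (8). It is therefore at most $6\log_2\Phi$, and (F1) finishes the proof. ∎

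We apply Lemma 3.2 only to the mistakes of the rough guess. Its cost then scales with the loss and not with the sample size.

**Lemma 3.3.** *Some leave-one-out rule outputs $q_i\in[0,1]$, without using $(y_i,z_i)$, such that on all data and for all $o,o'\in\mathcal O$,*
$$\sum_{i\in J}|q_i-z_i|\le\rho+K(\sqrt{g\rho}+g).$$
*Here $\rho=\sum_{i\in J}\ell_i$ is the total loss of the pair $o,o'$.*

*Proof.* Assign the indices independently to sets $A_1,A_2,D$ with probabilities $1/2,1/4,1/4$. Consider the following randomized procedure.

1. For $i\notin A_1$, let $f_i$ be the output of Lemma 3.1 trained on $A_1$. Put $I=\{i\notin A_1:y_i\notin f_i\}$.
2. For $i\in D$, let $w_i$ be the output of Lemma 3.2 trained on $I\cap A_2$, with the sets $f_j$ from Step 1.
3. For $i\in D$, draw a set of at most five labels that contains each $u$ with probability $w_i(u)$. This is possible because the polytope of shortlists has $0/1$ vertices. Let $\Lambda_i$ be the union of this set with $f_i$.
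4. Draw one independent bit $\zeta$ with $\Pr(\zeta=1)=2/3$. Let $H\subseteq\{0,1\}^D$ consist of the vectors
$$h_{o,o'}(i)=\begin{cases}c_{o,o'}(x_i),&o(x_i)\in\Lambda_i,\\ \zeta,&\text{otherwise,}\end{cases}\qquad o,o'\in\mathcal O.$$
5. Predict $(z_i)_{i\in D}$ with the rule (F3) for $H$.

Let $q_i$ be the probability of predicting $1$ at $i$, conditional on $i\in D$. Constructing $H$ requires only $I\cap A_2$, so it uses no label in $D$. Hence $q_i$ does not depend on $(y_i,z_i)$. Also,
$$\sum_{i\in J}|q_i-z_i|=4\,\mathbf E[\text{number of mistakes in Step 5}].\tag{9}$$

*The dimension of $H$.* On any $t$ indices, $h_{o,o'}$ is determined by the patterns of $o$ and $o'$ on the at most $7t$ pairs $(x_i,u)$ with $u\in\Lambda_i$. If these indices are shattered, then $2^t\le\Phi_g(7t)^2$, so $t\ln2\le2g+2\sqrt{7gt}$. This forces $t\le65g$.

*The cost of the shortlists.* Fix $o,o'$. By (3), $o$ makes at most $3\rho$ mistakes. Identity (4) and Lemma 3.1 give
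$$\mathbf E|I|\le7(g+\tfrac32\rho)\le11(g+\rho).$$
For $i\in D$, put $\psi_i=\mathbf 1[o(x_i)\notin f_i]\,\psi(w_i;o(x_i),y_i)$. If $i\notin I$, then $y_i\in f_i$, and so $\psi_i\le0$.

Conditional on $A_1$, the set $I$ and the sets $f_j$ are fixed. Moreover, $I\cap A_2$ is a uniformly random subset of $I$ with complement $I\cap D$. Applying (4) on $I$, then Lemma 3.2, then Jensen's inequality gives
$$\mathbf E\sum_{i\in D}\psi_i\le\mathbf E\sum_{i\in I\cap D}\psi_i\le9\big(g+\sqrt{11g(g+\rho)}\big).\tag{10}$$

*The error of $h_{o,o'}$.* Conditional on the partition, we claim that for $i\in D$,
$$\Pr(h_{o,o'}(i)\ne z_i)-\ell_i\le\tfrac23\psi_i.\tag{11}$$
If $o(x_i)\in f_i$, this says $e_i\le\ell_i$, which is true. Otherwise write $p=w_i(o(x_i))$ and $a=\Pr(\zeta\ne z_i)=(2-z_i)/3$. The error probability is $pe_i+(1-p)a$, so the left side of (11) takes the following values.

| Case | Left side of (11) | Upper bound |
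|---|---|---|
| $e_i=1$ | $-(1-p)(1-a)$ | $-\frac13p(1-p)$ |
| $e_i=0$, $o(x_i)\ne y_i$ | $-pa$ | $-\frac13p(1-p)$ |
| $e_i=0$, $o(x_i)=y_i$ | $(1-p)a$ | $\frac23(1-p)$ |

In every case $\frac23\psi_i\ge-\frac13p(1-p)$, and in the last case $\frac23\psi_i=\frac23(1-p)$. This proves (11).

By (10) and (11), the expected distance from $(z_i)_{i\in D}$ to $H$ is at most $\rho/4+K(\sqrt{g\rho}+g)$. The bound in (F3) is concave and increasing in this distance. So the expected number of mistakes in Step 5 is also at most $\rho/4+K(\sqrt{g\rho}+g)$. Now apply (9). ∎

We can now prove the theorem.

*Proof of Thm. 3.1.* For $m<4$ the claim is trivial with $K\ge3$. Otherwise put $n=\lfloor m/4\rfloor$ and $\delta'=\delta/7$. Both $g/n$ and $\ln(1/\delta')/n$ are at most $K\varepsilon$.

Write $s\preceq s'$ when $s\le s'+K(\sqrt{s'\varepsilon}+\varepsilon)$. A bounded chain of such relations gives another such relation, with a larger constant. Put $\beta(s)=\sqrt{\varepsilon/(s+\varepsilon)}$, and note that
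$$\beta(s)(s+\varepsilon)=\varepsilon/\beta(s)\le\sqrt{s\varepsilon}+\varepsilon.\tag{12}$$

*The learner.* Given training games and a new input $x$, run Lemma 3.3 on every ordering of these examples and average its outputs at $x$. The resulting predictor is symmetric in the training games. It keeps the bound of Lemma 3.3, because $|q-z|$ is affine in $q\in[0,1]$ for binary $z$.

Let $Q_t$ be this predictor trained on the first $t-1$ games of $S$. For $j=1,2$, let $\bar Q_j$ be the average of $Q_t$ over the block $jn<t\le(j+1)n$. Form the finite class
$$\mathcal T=\{x\mapsto\mathbf 1[\bar Q_j(x)>k/m]:\ j\in\{1,2\},\ k\in\{0,\dots,m-1\}\}.$$
On $t$ points it has at most $2(t+1)$ patterns, so its VC-dimension is at most $3$. Obtain $\hat c$ by running (F4) for $\mathcal T$ on the last $m-3n$ games.

For the analysis, put $U_t=|Q_t(X_t)-Z_t|$, and let $\bar U_j$ be its average over block $j$. Let $V_j=\mathbf E[\,|\bar Q_j(X)-Z|\mid S\,]$ for a fresh game.

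*Backward step.* Condition on the multiset of all $m$ games, so that their order is uniformly random. Choose a pair $o,o'$ that minimizes the average of $\ell$ on this multiset, and call the minimum $L_0$. Let $a_t$ be the average loss of this pair on the first $t$ games. Let $\mathcal G_t$ record the multiset and the games at positions greater than $t$.

As $t$ decreases from $m$, the sequence $a_t$ is a martingale with respect to $\mathcal G_t$. The moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement (Hoeffding, 1963, Thm. 4). So, for $\beta=\beta(L_0)$, Doob's maximal inequality gives
$$\Pr\Big(\max_{n\le t\le m}a_t>s\Big)\le\exp\big(-n\beta s+n(\beta+\beta^2)L_0\big).$$
By (12), with probability at least $1-\delta'$ we have $a_t\preceq L_0$ for all $n\le t\le m$.

By symmetry of the predictor, $U_t$ is $\mathcal G_{t-1}$-measurable. Given $\mathcal G_t$, game $t$ is uniform among the $t$ remaining games. Lemma 3.3 thus gives, for $t>n$,
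$$\mathbf E[U_t\mid\mathcal G_t]\le a_t+K\big(\sqrt{ga_t/t}+g/t\big)\preceq a_t.$$
Apply the first inequality of (F5) to each block, in reverse order, with $\beta=\beta(L_0)$. Using (12), with probability at least $1-3\delta'$,
$$\bar U_1\preceq L_0\qquad\text{and}\qquad\bar U_2\preceq L_0.\tag{13}$$
This holds for every multiset, so it also holds unconditionally.

*Forward step.* Now reveal the games in their original order. The conditional means of $U_t$ over block $j$ average to $V_j$. We cannot use $\beta(L_0)$ here, because it depends on future games. The first block provides a substitute.

The second inequality of (F5), with $\beta=1$, gives $V_1\le2\bar U_1+K\varepsilon$ except with probability $\delta'$. Together with (13), this gives $V_1\le K(L_0+\varepsilon)$.

The value $V_1$ is determined by the first $2n$ games. Conditional on them, (F5) gives, except with probability $\delta'$,
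$$V_2\le(1+\beta(V_1))\,\bar U_2+K\varepsilon/\beta(V_1).\tag{14}$$
If $V_1>L_0$, then $V_1+\varepsilon$ and $L_0+\varepsilon$ are within a constant factor of each other. In that case (12)–(14) give $V_2\preceq L_0$. So in either case $\min(V_1,V_2)\preceq L_0$.

*Final step.* For each $j$, the average of the $m$ thresholds of $\bar Q_j$ is within $1/m$ of $\bar Q_j$ at every point. Some member of $\mathcal T$ therefore has error at most $\min(V_1,V_2)+1/m$. The class $\mathcal T$ is independent of the last $m-3n\ge m/4$ games. So (F4) gives $\mathbf{cer}_\theta(\hat c)\preceq L_0$, with total failure probability at most $6\delta'$. By (3), $L_0\le L_S^{1/3}(o,o')$ for all pairs, which proves (2).

For the population form, fix a pair with $\mathbf E L_S^{1/3}(o,o')\le L_\theta^{1/3}+\varepsilon$. By (3), (F5) and (12), its sample average of $\ell$ is $\preceq L_\theta^{1/3}$, except with probability $\delta'$. Then $L_0\preceq L_\theta^{1/3}$, as required. ∎

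#### Proposition 3.1.

*Claim. Some class with $2^{t+1}$ labels has graph dimension $g$ and $d=gt$.*

*Proof.* Write $[t]=\{1,\dots,t\}$. Take $\mathcal X=[g]\times[t]$ and $\mathcal Y=2^{[t]}\times\{0,1\}$. A hypothesis chooses a set $T_r\subseteq[t]$ and a bit $s_r$ for each row $r$, and outputs
$$o(r,j)=\big(T_r,\ s_r\mathbf 1[j\in T_r]\big).$$
Two hypotheses with the same sets and opposite bits disagree exactly on $\{(r,j):j\in T_r\}$. So all of $\mathcal X$ is shattered, and $d=gt$.

The rows are chosen independently, so one suitable pair from each row admits all agreement patterns. Suppose two pairs in one row admitted all four patterns. Agreement with both forces their labels to have the same first component $T$. The three nonzero patterns then all require $T_r=T$. But only two behaviors on that row have $T_r=T$, a contradiction. Hence the graph dimension is $g$. ∎

#### Proposition 3.2.

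*Claim. Under the stated conditions, the excess over $\tau$ is at least $(\sqrt{\tau\eta}+\eta)/512$ with probability greater than $\delta$.*

*Proof.* We embed the classical construction of Devroye and Lugosi (1995). There are two cases.

- If $v\ge\ln(1/\delta)$, put $k=v-1$ and $\nu=k/(4m)$.
- Otherwise put $k=1$ and $\nu=\ln(1/\delta)/(8m)$.

In both cases $\eta/16\le\nu\le1/4$. Let $s>0$ solve $s^2=\nu(2\tau+s)$. Then $s\le1/2$, and
$$s\ge\max(\nu,\sqrt{2\tau\nu})\ge(\eta+\sqrt{\tau\eta})/32.$$

Choose points $x_0,\dots,x_k$ shattered by $\mathcal O\Delta\mathcal O$. For each $\sigma\in\{0,1\}^k$, choose a pair $o_\sigma,o'_\sigma$ whose detector equals $0$ at $x_0$ and $\sigma_j$ at $x_j$. When $v=g$, the argument for $g\le d$ lets us choose the points and pairs with all $o_\sigma$ equal, and we do so.

Set $Y=o_\sigma(X)$. For each $1\le j\le k$, give $(X,Z)=(x_j,\sigma_j)$ mass $(\tau+s)/k$, and give $(x_j,1-\sigma_j)$ mass $\tau/k$. Put the remaining mass on $(x_0,0)$.

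Every detector $c$ has error at least $\tau+sW$, where $W$ is the fraction of $j\in[k]$ with $c(x_j)\ne\sigma_j$. The chosen pair's detector has error $\tau$, and the pair has $b=e$ because $o_\sigma$ is always right. Hence $L_\theta^\kappa=\tau$ for all $\kappa$.

Either the learner is blind or $Y$ is a fixed function of $X$, so we may regard the learner as seeing only $(X,Z)$. If $\sigma$ and $\sigma'$ differ in one coordinate, the corresponding laws $P,P'$ of $(X,Z)$ have affinity
$$\sum\sqrt{PP'}=1-\big(\sqrt{\tau+s}-\sqrt\tau\big)^2/k\ge1-\nu/k.$$
Affinity multiplies over independent examples. By Le Cam's inequality, any test between two equally likely laws errs with probability at least a quarter of their squared affinity. So, for uniform $\sigma$ and $c=\hat c$,
$$\mathbf EW\ge\tfrac14(1-\nu/k)^{2m}.$$

In the first case, $\mathbf EW\ge1/8$, and therefore $\Pr(W\ge1/16)\ge1/15>\delta$. In the second, $W\in\{0,1\}$ and
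$$\Pr(W=1)>\tfrac14\exp(-4m\nu)=\tfrac14\sqrt\delta\ge\delta.$$
So for some fixed $\sigma$, the excess is at least $s/16$ with probability greater than $\delta$. ∎

#### Proposition 3.3.

*Claim. For some distribution, the expected excess at weight $\kappa$ is at least $\frac12(1-3\kappa-m/v)$.*

*Proof.* Let $X$ be uniform on $v$ points shattered by $\mathcal O\Delta\mathcal O$. Let $Y$ be a fixed label, and let $Z=\sigma(X)$ for a uniformly random binary labeling $\sigma$. The label of an unseen point is a fair bit independent of $S$. Averaged over $\sigma$, the learner's expected error is therefore at least
$$\tfrac12(1-1/v)^m\ge\tfrac12(1-m/v).$$

For each $\sigma$, choose $o,o'$ with $c_{o,o'}=c_{o',o}=\sigma$ on these points. Both orderings of the pair have $e=0$. Their two values of $b$ sum to exactly $2$ when $z=1$, and to at most $4$ when $z=0$. Taking the better ordering gives
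$$L_\theta^\kappa\le\kappa\big(2-\Pr(Z=1)\big).$$
The right side averages to $3\kappa/2$ over $\sigma$. Subtracting, some $\sigma$ gives the claimed excess. The empirical version follows from $\mathbf E\min_{o,o'}L_S^\kappa(o,o')\le L_\theta^\kappa$. ∎

## 4 Conclusion

Object labels reduce the data needed to identify non-cooperation. A question-player that uses them pays only for the graph dimension of its object hypotheses, at the optimal first-order rate. It can also reduce the weight on the leading term of Sicilia et al. (2022) to $1/3$, and no further at that price. The proofs use nothing specific to images or dialogue, so they apply to any finite-label task paired with a binary one. We leave open whether the guarantee can be attained efficiently for natural classes, and we have not determined the exact remainder for weights strictly between $0$ and $1/3$.
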